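# Necessary and Sufficient Conditions for a Modality Gap in Optimal Contrastive Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastively trained image–text models place the two modalities in separate regions of the sphere. It has remained open whether this *modality gap* can belong to the global optimum of the CLIP loss when all pairs are correctly matched and the encoders are unrestricted. We show that it can, and we determine when. For $K$ concepts with arbitrary frequencies, any batch size, any temperature and any dimension $d\ge K$, the optimum is unique up to an orthogonal map. Either it is exactly aligned, or the two modalities are mirror images lying strictly on opposite sides of a hyperplane. An eigenvalue condition is necessary and sufficient for the second case, and at low temperature it reduces to a closed-form threshold on the frequencies. For large $K$ and large batches, Zipf's law satisfies the condition once the inverse temperature is of order $\log K$. We also construct frequencies for which every near-optimal solution, even in dimension $O(\log K)$, has modality centroids at distance almost $\sqrt2$ or more.

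## 1 Introduction

Since the introduction of CLIP [1], contrastive training has become a standard way to embed images and text in a common space. The loss rewards agreement between an image and its caption. Trained models nevertheless keep the two modalities apart [2], and the displacement is close to a single direction orthogonal to the content of the embeddings [3].

We study this in a latent class model, as in [4]. A *concept* $k\in\{1,\dots,K\}$, where $K\ge2$, is drawn with probability $p_k>0$. It generates an image $x\sim P_k$ and a text $y\sim Q_k$. We assume throughout that the data are as favorable to alignment as possible.

**Condition 1** (*Perfect pairing*). Given the concept, $x$ and $y$ are independent. The laws $P_1,\dots,P_K$ are mutually singular, and so are $Q_1,\dots,Q_K$.

The encoders $u,v$ are arbitrary measurable maps into the unit sphere of $\mathbb R^d$. For inverse temperature $\beta>0$ and a batch of $B\ge2$ iid pairs, the CLIP loss is, up to an additive constant,

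$$
L(u,v)=\frac12\,\mathbb E\left[\log\frac1B\sum_{i=1}^B e^{\beta u(x_1)\cdot(v(y_i)-v(y_1))}+\log\frac1B\sum_{i=1}^B e^{\beta v(y_1)\cdot(u(x_i)-u(x_1))}\right].
$$

We allow $B=\infty$, where the averages become expectations over an independent pair.

Most explanations of the gap use something that this model excludes: initialization and mismatched pairs [2], local minima [5], slow training dynamics [6], unequal information in the two modalities [7], or embeddings confined to different subspaces [8]. Exact results on global optima are summarized in Table 1. Those for softmax losses either impose or conclude alignment.

**Table 1.** Results on global optima of contrastive losses.

| Reference | Loss | Frequencies | Gap at the optimum? |
|---|---|---|---|
| [9] | InfoNCE, one encoder | Continuous data | Cannot be expressed |
| [10] | Contrastive, one encoder | Arbitrary | Cannot be expressed |
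| [11, 12] | Softmax and CLIP, $K\le d+1$ | Equal | No |
| [13] | Sigmoid | Equal | At some temperatures |
| [14] | Sigmoid, trained temperature and bias | Equal | At some of many optima |
| This paper | CLIP, $K\le d$ | Arbitrary | If and only if Condition 2 holds |

Two earlier arguments point toward a gap that is intrinsic to the CLIP loss. Levi and Gilboa [15] give empirical evidence that off-center embeddings help with false negatives among frequent concepts. Cai et al. [16] identify a term in a limiting form of the loss that favors different marginal laws for the two modalities. Neither characterizes the minimizers under Condition 1. The recent analysis in [17] notes the difficulty and restricts its characterization to aligned encoders. Two questions remain:

(a) Can the **global optimum** have a gap under perfect pairing, and what shape must that gap have?

(b) Which **necessary and sufficient** condition on the frequencies, batch size and temperature produces it?

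Sec. 2 answers both for $d\ge K$. The main observation is that the differences between matched embeddings lie in the kernel of a positive semidefinite matrix with negative off-diagonal entries. Such a kernel is either trivial or spanned by one positive vector. Sec. 3 evaluates the condition at low temperature and for power laws. Sec. 4 shows that the gap can be large and can survive when $d\ll K$.

For a concrete example, take 25 concepts in groups of 1, 4 and 20, with relative frequencies $10^4$, $10^2$ and $1$ per concept. Let $x=y=k$, so that both encoders receive *the same input*. For $B=\infty$ and all large $\beta$, Lemmas 1–3 show that the optimal encoders have their ranges in opposite open hemispheres.

## 2 Spectral Condition

Let $\nu$ be the empirical distribution of the concepts in a batch, with $\nu=p$ if $B=\infty$. For $Z\in\mathbb R^{K\times K}$, put $t_{kj}=e^{\beta(Z_{kj}-Z_{kk})}$ and

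$$
\ell(Z)=\mathbb E\sum_k\nu_k\log\Big(1+\sum_{j\ne k}\frac{\nu_j}{\nu_k}t_{kj}\Big),\qquad F(Z)=\frac{\ell(Z)+\ell(Z^\top)}2 .
$$

Terms with $\nu_k=0$ are omitted. Let $L_0=\mathbb E\sum_k\nu_k\log\nu_k$, which is the loss when different concepts are never confused. We call $L-L_0$ the *excess loss*.

Given encoders, write $u_k=\mathbb E[u(x)\mid k]$, $v_k=\mathbb E[v(y)\mid k]$ and $Z_{kj}=u_k\cdot v_j$. Conditioning on the concepts and applying Jensen's inequality gives

$$
L(u,v)-L_0\ge F(Z), \tag{1}
$$

with equality if the encoders are constant on each concept. We use three facts about $F$.

**(F1)** $F$ is convex, and it is affine on a segment only if the direction $\Delta$ of the segment is a multiple of $\mathbf 1\mathbf 1^\top$. Indeed, log-sum-exp is strictly convex modulo constants, and any two concepts share a batch with positive probability. So both $\Delta$ and $\Delta^\top$ must have constant rows.

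**(F2)** For symmetric $Z$, we have $F(Z)\le\sum_{k\ne j}p_jt_{kj}$, because $\log(1+a)\le a$.

**(F3)** For symmetric $Z$, we have $\nabla F(Z)=\beta G$, where for $k\neq j$

$$
G_{kj}=\frac{\Pi_{kj}+\Pi_{jk}}2,\qquad G_{kk}=-\sum_{j\ne k}\Pi_{kj},\qquad
\Pi_{kj}=\mathbb E\,\frac{\nu_k\nu_jt_{kj}}{z_k},\qquad z_k=\sum_l\nu_lt_{kl}.
$$

Here $\Pi_{kj}>0$ is the probability that the anchor has concept $k$ and the softmax selects concept $j$. Note that $\mathbf 1^\top G\mathbf 1=0$.

We first describe the possible shapes of the optimum.

**Lemma 1** (*The gap is all or nothing*). Let $d\ge K$. Then $L$ has a minimizer, unique up to null sets and a common orthogonal map. It is constant on each concept, and exactly one of the following holds.

1. *Alignment:* $u_k=v_k$ for all $k$.
2. *Modality gap:* there are a unit vector $\omega$, vectors $m_k\perp\omega$ and numbers $g_k>0$ such that, for all $k$,
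$$u_k=m_k+g_k\omega,\qquad v_k=m_k-g_k\omega .$$

The second shape, with equal $g_k$, was found in [13] for the sigmoid loss with equal frequencies. Our proof passes to Gram matrices, as [10] does for one encoder. Sign conditions that yield rank-one solutions of semidefinite programs are classical [18].

*Proof.* Given encoders, put $m_k=(u_k+v_k)/2$ and $e_k=(u_k-v_k)/2$. Let $A$ and $D$ be the Gram matrices of $(m_k)$ and $(e_k)$. Then $(Z+Z^\top)/2=A-D$ and $A_{kk}+D_{kk}=(\|u_k\|^2+\|v_k\|^2)/2\le1$. By (1), convexity and $F(Z)=F(Z^\top)$, the excess loss is at least $F(A-D)$. It is therefore at least the value of

$$
\min\ F(A-D)\quad\text{subject to}\quad A\succeq0,\quad D\succeq0,\quad A_{kk}+D_{kk}\le1 . \tag{2}
$$

This convex program has a compact feasible set and a strictly feasible point. Hence a feasible $(A,D)$ is optimal if and only if some diagonal $\Lambda\succeq0$ satisfies, with $G$ evaluated at $A-D$,

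$$
\Lambda\pm G\succeq0,\qquad(\Lambda+G)A=0,\qquad(\Lambda-G)D=0,\qquad\Lambda_{kk}(1-A_{kk}-D_{kk})=0 . \tag{3}
$$

Fix an optimum. The matrices $\Lambda\pm G$ are positive semidefinite with nonzero off-diagonal entries, so their diagonals are positive. Thus $\Lambda_{kk}>0$ and $A_{kk}+D_{kk}=1$. Also $\Lambda+G\ne0$, so $\operatorname{rank}A\le K-1$.

The matrix $N=\Lambda-G$ has negative off-diagonal entries. If $Nq=0$, then $0\le|q|^\top N|q|\le q^\top Nq=0$, so $N|q|=0$. If also $q_k=0$ for some $k$, the $k$th row of this equation forces $q=0$. A kernel of dimension two would contain a nonzero vector with a zero coordinate. So $\ker N$ is trivial or spanned by a positive vector. Consequently $D=gg^\top$, where either $g=0$ or all $g_k>0$.

Realize $A$ by vectors $m_k\in\mathbb R^{K-1}$. The unit vectors $u_k=(m_k,g_k)$ and $v_k=(m_k,-g_k)$ define encoders by Condition 1, and these attain the value of (2). It follows that every minimizer of $L$ yields an optimum of (2).

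For any minimizer, then, $\|u_k\|=\|v_k\|=1$. A random unit vector whose mean has norm one is almost surely constant, so the encoders are constant on concepts. If $g\ne0$, then $D=gg^\top$ gives $e_k=g_k\omega$ for one unit vector $\omega$. Since $m_k\cdot e_k=(\|u_k\|^2-\|v_k\|^2)/4=0$, we get $m_k\perp\omega$.

It remains to show that (2) has only one optimum, since $A$ and $D$ now determine all inner products. Let $(A,gg^\top)$ and $(A',g'g'^\top)$ be optimal. Their midpoint is optimal, so $g$ and $g'$ are multiples of one positive vector. By (F1),

$$A'-g'g'^\top=A-gg^\top+c\,\mathbf 1\mathbf 1^\top$$

for some $c$, and the diagonal gives $2(g_k^2-g_k'^2)=c$ for all $k$. If $c\ne0$, one of $g,g'$ is a positive multiple of $\mathbf 1$. Its multiplier then satisfies $0=\mathbf 1^\top(\Lambda-G)\mathbf 1=\operatorname{tr}\Lambda$, which is impossible. So $c=0$ and the two optima agree. ∎

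The case that occurs can be read off from the best aligned solution.

**Definition 1.** Let $A^\circ$ minimize $F$ over positive semidefinite matrices with unit diagonal. It is unique by (F1). Evaluate $\Pi$ and $G$ at $A^\circ$, and define the diagonal matrix $\Lambda^\circ$ and the matrix $C$ by

$$\Lambda^\circ_{kk}=-(GA^\circ)_{kk},\qquad C=\Lambda^\circ+G .$$

Put $\theta_{kj}=\Pi_{kj}/(\Pi_{kj}+\Pi_{jk})$ for $k\ne j$, and $\theta_{kk}=1/2$. Let $R$ be diagonal with $R_{kk}=\sum_j\theta_{kj}C_{kj}$. The *gap index* is

$$\Gamma=\lambda_{\max}\big(R^{-1/2}CR^{-1/2}\big).$$

The optimality conditions for $A^\circ$ say that $C\succeq0$ and $CA^\circ=0$. All entries of $C$ are therefore positive, and $\Gamma$ is well defined.

**Condition 2** (*Spectral condition*). $\Gamma>4$.

**Lemma 2** (*The spectral condition is necessary and sufficient*). Let $d\ge K$. For every $p$, $B$ and $\beta$, the minimizer of $L$ has a modality gap if and only if $\Gamma>4$.

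*Proof.* We have $2R_{kk}=C_{kk}+\sum_{j\ne k}\Pi_{kj}=\Lambda^\circ_{kk}$. Hence

$$\Lambda^\circ-G=2\Lambda^\circ-C=4R-C,$$

which is positive semidefinite exactly when $\Gamma\le4$. In that case $(A^\circ,0)$ satisfies (3), so the unique minimizer is aligned.

Conversely, suppose the minimizer is aligned. Then the optimum of (2) is $(A^\circ,0)$. The diagonal of $(\Lambda+G)A^\circ=0$ forces $\Lambda=\Lambda^\circ$, and (3) gives $\Gamma\le4$. ∎

A gap requires large batches, low temperature and unequal frequencies together.

**Proposition 1.** Each of the following implies $\Gamma\le4$: (i) $B\le14$; (ii) $\beta\le\log(2+\sqrt3)$; (iii) $p$ is uniform.

*Proof.* For any $q\in\mathbb R^K$,

$$
q^\top(4R-C)q=\sum_kC_{kk}q_k^2+\sum_{k<j}\Big[2\Pi_{kj}q_k^2+2\Pi_{jk}q_j^2-(\Pi_{kj}+\Pi_{jk})q_kq_j\Big].
$$

By its discriminant, each bracket is nonnegative if all ratios $\Pi_{kj}/\Pi_{jk}$ are at most $(2+\sqrt3)^2\approx13.9$. At $A^\circ$ we have $t_{kj}=t_{jk}\in[e^{-2\beta},1]$. So it suffices to bound $z_j/z_k$ on batches that contain both concepts.

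In case (i), $Bz_j\le B-1+t_{kj}$ and $Bz_k\ge1+t_{kj}$, so $z_j/z_k\le13$. In case (ii), $z_j/z_k\le e^{2\beta}$. In case (iii), uniqueness makes $A^\circ$ invariant under permutations, so $\Pi$ is symmetric. ∎

## 3 Long-Tailed Frequencies

When $C$ is a multiple of $ww^\top$ for a probability vector $w$, Definition 1 gives

$$
\Gamma=\sum_k\frac{w_k}{\sum_j\theta_{kj}w_j}. \tag{4}
$$

Both results of this section come from this formula. At low temperature, $w$ becomes uniform.

**Definition 2.** The *effective frequency* of concept $k$ is $f_k=p_k/(1-(1-p_k)^{B-1})$, with $f_k=p_k$ if $B=\infty$. Its *soft rank* $r_k$ and the *harmonic sum* $H$ are

$$r_k=\sum_{j=1}^K\frac{f_j}{f_j+f_k},\qquad H=\sum_{k=1}^K\frac1{r_k}.$$

**Lemma 3** (*Low-temperature threshold*). For fixed $p$ and $B$, $\Gamma\to H$ as $\beta\to\infty$. Thus, for $d\ge K$ and all large $\beta$, the minimizer has a modality gap if $H>4$ and is exactly aligned if $H<4$.

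*Proof.* Let $A_0$ be the Gram matrix of the regular simplex. By (F2),

$$F(A^\circ)\le F(A_0)\le Ke^{-\beta K/(K-1)}.$$

Fix $k\ne j$. The function $t\mapsto\mathbb E[\nu_k\log(1+\nu_jt/\nu_k)]$ is concave, vanishes at $0$ and is positive at $1$. Since $t_{kj}\le1$ at $A^\circ$, we get $F(A^\circ)\ge c\,t_{kj}$ with $c>0$ independent of $\beta$. Hence $t_{kj}\to0$ and $A^\circ_{kj}\le-1/(K-1)+O(1/\beta)$. Together with $\mathbf 1^\top A^\circ\mathbf 1\ge0$, this gives $A^\circ\to A_0$.

The kernel of $A_0$ is spanned by $\mathbf 1$. Since $C\ne0$ and $CA^\circ=0$, the kernel of $A^\circ$ is one-dimensional for large $\beta$. So $C$ is a multiple of $ww^\top$ with $w\to\mathbf 1/K$. Moreover,

$$
\frac{\Pi_{kj}}{t_{kj}}\longrightarrow\mathbb E\big[\nu_j\mathbb 1\{\nu_k>0\}\big]=p_j\big(1-(1-p_k)^{B-1}\big)=\frac{p_jp_k}{f_k}.
$$

Therefore $\theta_{kj}\to f_j/(f_j+f_k)$, and (4) tends to $H$. ∎

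Equal frequencies give $H=2$. In the example of Sec. 1, the soft ranks are about $0.542$, $3.188$ and $14.960$, so $H\approx4.44$.

In general, any $m$ soft ranks sum to at least $m^2/2$, with equality for $m=K$. So $r$ is majorized by $(\frac12,\frac32,\dots,K-\frac12)$, and $H\le\sum_k(k-\frac12)^{-1}$. Rapidly decaying frequencies approach this bound when $B=\infty$. It is about $3.91$ for $K=7$ and $4.04$ for $K=8$. Eight is therefore the least number of concepts for which a gap can persist as $\beta\to\infty$.

For power laws, a logarithmic inverse temperature is enough.

**Lemma 4** (*Power laws produce a gap*). For each $\alpha\ge1$ there is a constant $c_\alpha$ with the following property. If $p_k\propto k^{-\alpha}$, $B=\infty$, $d\ge K\ge c_\alpha$ and $\beta\ge c_\alpha\log K$, then the minimizer has a modality gap.

*Proof.* Write $A=A^\circ$. Since $p_{\min}\ge K^{-\alpha-1}$, we may assume $K\ge3$ and $e^{\beta/2}\ge8K/p_{\min}$.

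*Step 1: confusions are rare.* Write $z_k=p_k(1+\eta_k)$. By (F2),

$$\sum_kp_k\log(1+\eta_k)=F(A)\le F(I)\le Ke^{-\beta}.$$

So $\eta_k\le1$, and then $\eta_k\le2\log(1+\eta_k)$. This gives

$$
\sum_{k\ne j}\Pi_{kj}\le\sum_{k\ne j}p_jt_{kj}=\sum_kp_k\eta_k\le\tfrac14\,p_{\min}e^{-\beta/2}. \tag{5}
$$

In particular $t_{kj}\le e^{-\beta/2}$, that is, $A_{kj}\le1/2$, for $k\ne j$. Put $h_k=p_k/z_k\in[\frac12,1]$ and

$$s_{kj}=\tfrac12(h_kp_j+h_jp_k)=\tfrac12h_kh_j(z_k+z_j).$$

Then $C_{kj}=s_{kj}t_{kj}$ for $k\ne j$. From $CA=0$ and (5),

$$C_{kk}=-\sum_{j\ne k}C_{kj}A_{kj}\le p_{\min}/4\le s_{kk}.$$

Hence, with $\tau_k=\log(s_{kk}/C_{kk})\ge0$, for all $k$ and $j$,

$$
\beta(A_{kj}-1)=\log C_{kj}-\log s_{kj}+\tau_k\mathbb 1\{k=j\}. \tag{6}
$$

*Step 2: $C$ has rank one.* Let $\mu=\mathbf 1^\top C\mathbf 1$, $w=C\mathbf 1/\mu$ and $X=C-\mu ww^\top$. By Cauchy–Schwarz, $X\succeq0$. Also $X\mathbf 1=0$, $Aw=0$ and $AX=0$. Multiply (6) by $X_{kj}$ and sum. Terms that depend on only one index drop out, leaving

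$$
0=\sum_{k,j}X_{kj}\log\frac{C_{kj}}{\mu w_kw_j}+\sum_{k,j}X_{kj}\log\frac1{z_k+z_j}+\sum_kX_{kk}\tau_k .
$$

Every term of the first and third sums is nonnegative. By the formula $\log(1/a)=\int_0^\infty(e^{-at}-e^{-t})\,dt/t$, the second sum equals

$$\int_0^\infty\sum_{k,j}X_{kj}e^{-z_kt}e^{-z_jt}\,\frac{dt}t\ \ge0 .$$

So the first sum vanishes, which forces $X=0$. Thus (4) holds, with

$$\theta_{kj}=\frac{z_j}{z_j+z_k}\le\min\{1,\,2p_j/p_k\}.$$

*Step 3: the weights are regular.* Subtract rows $k$ and $l$ of $Aw=0$ and use (6):

$$
\beta(1-A_{kl})(w_k-w_l)=\sum_{j\ne k,l}w_j\Big(\log\frac{s_{kj}}{s_{lj}}-\log\frac{w_k}{w_l}\Big). \tag{7}
$$

We have $s_{kj}/s_{lj}\le2\max\{1,p_k/p_l\}$. If $w_k>w_l$, the left side of (7) is positive. So in all cases

$$
w_k\le2\max\{1,p_k/p_l\}\,w_l . \tag{8}
$$

Below, write $W_k=\sum_{j\le k}w_j$ and $\rho_k=\sum_j\theta_{kj}w_j$, so that $\Gamma=\sum_kw_k/\rho_k$.

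*Step 4: the case $\alpha>1$.* Apply (7) with $k=1$ and $w_l$ minimal. This gives

$$w_1\le\frac1K+\frac{2\log(2K^\alpha)}\beta,$$

which is also true if $w_1$ itself is minimal. By (8), $w_j\le2w_k$ for $j>k$, and so $kw_k\le2W_k$. Hence

$$\rho_k\le W_k+4w_k\sum_{j>k}(k/j)^\alpha\le\Big(1+\frac8{\alpha-1}\Big)W_k .$$

For $k\ge2$ we have $W_k\le3W_{k-1}$, so $w_k/W_k\ge\frac13\log(W_k/W_{k-1})$. Summing,

$$\Gamma\ge\frac{\alpha-1}{3(\alpha+7)}\log\frac1{w_1}.$$

This exceeds $4$ when $c_\alpha$ is large.

*Step 5: the case $\alpha=1$.* Put $T_k=\sum_{j>k}w_j/j$, so that $\rho_k\le2(W_k+kT_k)$. Let $\Delta_k=W_k-kT_k$. Then $\Delta_0=0$, $\Delta_K=1$ and $\Delta_k-\Delta_{k-1}\le2w_k-T_k$.

Call $c$ a *crossing* if $\Delta_{c-1}\le0<\Delta_c$. At a crossing, $0<\Delta_c\le2w_c-T_c$. Hence $T_c\le2w_c$ and $W_c=\Delta_c+cT_c\le2cw_c$.

Partition $\{1,\dots,K\}$ into intervals, each containing one crossing $c$, on which $\Delta_k\le0$ for $k<c$ and $\Delta_k>0$ for $k\ge c$. Within such an interval, (8) gives the following.

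- For $k\ge c$, use $jw_j\le2kw_k$ for $j\le k$ to get $kT_k\le W_k\le kw_k(4+2\log(k/c))$.
- For $k<c$, use $w_j\le2w_k$ for $j>k$ to get $W_k\le kT_k\le kw_k(4+2\log(c/k))$.

In both cases,

$$
\frac{w_k}{\rho_k}\ge\frac1{8k(2+|\log(k/c)|)}\ge\frac18\int_k^{k+1}\frac{dt}{t(3+|\log(t/c)|)} .
$$

The function $\phi(t)=\log(1+t/3)$ is subadditive on $[0,\infty)$. An interval $\{a,\dots,b\}$ therefore contributes at least

$$\tfrac18\phi\big(\log\tfrac ca\big)+\tfrac18\phi\big(\log\tfrac{b+1}c\big)\ge\tfrac18\phi\big(\log\tfrac{b+1}a\big).$$

Summing over the intervals gives $\Gamma\ge\frac18\phi(\log K)$, which exceeds $4$ for large $K$. Lemma 2 completes the proof. ∎

For fixed $p$ and $\beta$, the function $F$ converges uniformly on the feasible set of (2) as $B\to\infty$. Aligned solutions thus remain strictly suboptimal, and the gap persists, for all sufficiently large finite $B$.

## 4 Low-Dimensional Construction

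In applications there are far more concepts than dimensions, and (2) is then only a relaxation. We measure the gap, as in [2], by the distance between the centroids of the two modalities.

**Lemma 5** (*A large gap in logarithmic dimension*). Fix $\varepsilon\in(0,1)$ and put $\delta=10^{-4}\varepsilon$. For every sufficiently large $\beta$, there is a distribution $p$ on $K=e^{\Theta(\beta)}$ concepts with the following property. Let $K^2\le B\le\infty$ and $d\ge2+4\delta^{-2}\log K$. Then all encoders whose excess loss is at most $K^\delta$ times the infimum in dimension $d$ satisfy

$$\|\mathbb E\,u(x)-\mathbb E\,v(y)\|^2\ge2-\varepsilon .$$

In particular, the mean cosine between an image and its own caption is at most $\varepsilon/2$.

*Proof.* Asymptotic notation refers to $\beta\to\infty$ and is uniform in $d$, $B$ and the encoders.

*The frequencies.* Set

$$
(a_1,a_2,a_3)=\tfrac1{25}(1,4,20),\qquad(\gamma_1,\gamma_2,\gamma_3)=\tfrac1{\sqrt2}\big(1,\tfrac14,\tfrac1{20}\big),\qquad\bar\gamma=\sum_ia_i\gamma_i=\tfrac3{25\sqrt2}.
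$$

The three products $a_i\gamma_i$ are equal. Tier $i$ contains $n_i=\lceil e^{\beta\sigma_i}\rceil$ concepts, where $\sigma_i=0.96-2\gamma_i^2+\bar\gamma\gamma_i$. Numerically, $\sigma=(0.02,\ 0.9125,\ 0.9605)$.

Each concept of tier $i$ has probability $p^{(i)}\propto e^{2\beta\gamma_i^2}$. After normalization, $p^{(i)}\asymp e^{\beta(2\gamma_i^2-1.02)}$. The three tiers have total masses $1-o(1)$, $\Theta(e^{-0.045\beta})$ and $\Theta(e^{-0.057\beta})$. Define

$$b_{ij}=(\gamma_i-\bar\gamma)(\gamma_j-\bar\gamma)-\gamma_i\gamma_j+2\gamma_i^2 .$$

Adding exponents shows that, for all nine pairs $(i,j)$,

$$
n_in_j\,p^{(j)}e^{\beta(b_{ij}-1)}\asymp e^{-\kappa\beta},\qquad\kappa=0.1-\bar\gamma^2=0.0928 . \tag{9}
$$

*Upper bound.* There are unit vectors $\xi_1,\dots,\xi_K\in\mathbb R^{d-2}$ with pairwise inner products at most $\delta$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. For $k$ in tier $i$, take

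$$u_k=(\gamma_i-\bar\gamma,\ \gamma_i,\ c_i\xi_k),\qquad v_k=(\gamma_i-\bar\gamma,\ -\gamma_i,\ c_i\xi_k),$$

where $c_i=(1-\gamma_i^2-(\gamma_i-\bar\gamma)^2)^{1/2}\in(0,1)$. The matrix $Z$ is symmetric, and $Z_{kl}-Z_{kk}\le b_{ij}-1+\delta$ for $l\ne k$ in tier $j$. By (F2) and (9), the infimum of the excess loss is $O(e^{(\delta-\kappa)\beta})$.

*Reduction to $B=\infty$.* Now take any encoders as in the statement, and define $Z,m_k,e_k$ from their concept means as in Sec. 2. Since $K\le e^\beta$ for large $\beta$, (1) gives $F(Z)=O(e^{(2\delta-\kappa)\beta})$.

The function $(a,b)\mapsto a\log(1+b/a)$ is homogeneous of degree one and nondecreasing in both arguments. By the Chernoff bound, $\nu_k\ge p_k/2$ holds for all $k$ with probability at least $1-Ke^{-Bp_{\min}/8}\ge1/2$. So the $B=\infty$ version of $F$ is at most $4F$. That is,

$$
\frac12\sum_kp_k\big[\log(1+\eta_k)+\log(1+\eta_k')\big]=O(e^{(2\delta-\kappa)\beta}), \tag{10}
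$$

where $\eta_k=\sum_{l\ne k}(p_l/p_k)e^{\beta(Z_{kl}-Z_{kk})}$, and $\eta_k'$ is the same expression for $Z^\top$.

*Constraints on the tier means.* Call $k$ *good* if $\eta_k,\eta_k'\le1$. By (10), the other concepts have total mass $o(e^{-0.057\beta})$. So a $1-o(1)$ fraction of each tier is good. Using $\log(1+\eta)\ge\eta/2$ on $[0,1]$ and the AM–GM inequality, (10) gives

$$
\sum_{k\text{ good}}\ \sum_{l\ne k}p_l\,e^{\beta(m_k\cdot m_l-e_k\cdot e_l-Z_{kk})}=O(e^{(2\delta-\kappa)\beta}).
$$

Let $\bar m_i$ and $\bar e_i$ be the averages of $m_k$ and $e_k$ over the good concepts of tier $i$. Restrict the sum to good $k$ in tier $i$ and good $l\ne k$ in tier $j$.

Over these pairs, $m_k\cdot m_l-e_k\cdot e_l$ has average $\bar m_i\cdot\bar m_j-\bar e_i\cdot\bar e_j+o(1)$. The error comes from the omitted diagonal and vanishes because $n_i\to\infty$. Also $Z_{kk}=\|m_k\|^2-\|e_k\|^2\le1-2\|e_k\|^2$, so the average of $Z_{kk}$ is at most $1-2\|\bar e_i\|^2$. Jensen's inequality and (9) now give, for all $i$ and $j$,

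$$
\bar m_i\cdot\bar m_j-\bar e_i\cdot\bar e_j+2\|\bar e_i\|^2\le b_{ij}+2\delta+o(1). \tag{11}
$$

*Combining the constraints.* For each $(i,j)$, take (11) at the pair $(\max\{i,j\},\min\{i,j\})$, multiply by $a_ia_j$, and sum. With $\zeta_i=a_i\bar e_i$, the left side is

$$
\Big\|\sum_ia_i\bar m_i\Big\|^2+2\|\zeta_1\|^2+3\|\zeta_2\|^2+3\|\zeta_3\|^2-\|\zeta_1+\zeta_2+\zeta_3\|^2 .
$$

By Cauchy–Schwarz, this is at least $-\|\zeta_1\|^2$.

The weighted sum of the $b_{ij}$ is the same expression with $\bar m_i=\gamma_i-\bar\gamma$ and $\zeta_i=a_i\gamma_i=a_1\gamma_1$. It therefore equals $(8-9)a_1^2\gamma_1^2=-a_1^2/2$. Since $a_1=1/25$,

$$\|\bar e_1\|^2\ge\tfrac12-1250\,\delta-o(1).$$

The good concepts of tier 1 are equally likely and have total mass $1-o(1)$. So $\mathbb E\,u(x)-\mathbb E\,v(y)=2\bar e_1+o(1)$, and its squared norm is at least $2-\varepsilon/2-o(1)$. The last claim follows from $\mathbb E[u\cdot v]\le1-\frac12\|\mathbb Eu-\mathbb Ev\|^2$. ∎

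## 5 Discussion

Unequal concept frequencies alone can make a modality gap optimal. An anchor from a frequent concept meets many copies of that concept in a batch, so a rare competitor costs it little. A rare anchor loses much more to a frequent competitor. Aligned embeddings give these two errors the same margin, while a gap allows the margins to differ.

Better optimization does not remove this gap. For a smooth convex function of $YY^\top$, over matrices $Y$ with unit rows, every local minimizer without full column rank is global [19]. So when $d>2K$ and the $2K$ embeddings are free variables, every local minimizer is the one in Lemma 1.

Our exact characterization requires $d\ge K$. For $d<K$ we have shown that a large gap can be optimal, but we have no necessary and sufficient condition. Lemma 3 leaves the boundary case $H=4$ to Lemma 2, and the constants in Lemmas 4 and 5 are large and have not been optimized. We also do not claim that frequency imbalance explains the whole gap in trained networks, where the mechanisms of [2, 5–8] may act as well.
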